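\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\size}{size}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\title{Schedules by swapping: Short proofs for the\\ Young Physicists' Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In several national editions of the Young Physicists' Tournament, each team presents three problems of its own choice in three rounds. The presentations take place in Fights of three or four teams. Cechl\'arov\'a, Cseh, Jank\'o, Kire\v s, and Mi\v no proved that the speakers in any feasible schedule can be reordered in polynomial time so that no team speaks in the same position twice. They also characterized when the teams can stay in the same groups throughout, provided that as few groups of four as possible are used.

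We give short, self-contained proofs of both results. The first follows from one swapping step, which replaces the theorems of Hall and K\H onig. The hard case of the second, with two groups of four, previously rested on a long case analysis by Keszegh. We settle it by 2-coloring a graph with three edges or by exchanging two teams.
\end{abstract}

\section{Introduction}\label{sec:intro}

The International Young Physicists' Tournament (IYPT) is a competition in which teams of high school students present and debate their solutions to physics problems. In the local tournaments of some countries, every team selects three problems beforehand. The organizers must then divide the teams into small discussion groups, called Fights, in each of three rounds, and decide who presents which problem and in what order.

\citet{CCJKM} gave a formal model of this task. Besides designing integer programs, they answered two combinatorial questions. Their fairness theorem (Theorem~4 in their paper) says that each feasible schedule can be made \emph{order fair} in polynomial time: every team gets three different speaking positions. Their Theorems~1--3 determine when there is a \emph{simple} schedule, in which no team changes rooms, under the official rule that the number of four-team rooms is as small as possible.

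Our main aim is a simpler proof of the fairness theorem. We also give a simpler proof of the characterization, whose hardest case they take from \citet{Keszegh}. All four theorems are proved as originally stated, under their original numbers, and no proof below relies on an outside result.

\subsection{Related work}

\paragraph{Edge colorings}
\citet{CCJKM} achieve order fairness in two phases. They first verify the condition of \citet{Hall} to obtain a matching that selects all fourth speakers. Then they assign the other three positions with the edge coloring theorem of \citet{Konig}. The matching algorithm of \citet{HK} gives running time $O(n^{1.5})$ for $n$ teams. The existence statement is also a special case of a known theorem on sequential edge colorings: if $\deg(x)\ge\deg(y)$ for each edge $xy$ of a bipartite graph, where $x$ lies in a fixed side, then some proper edge coloring uses exactly the colors $1,\dots,\deg(x)$ at each such $x$ (\citealp{GH,AK}; see also \citealp[Theorem~1]{Petrosyan}).

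Our Lemma~\ref{l_swap} is a statement of this known type, and its ingredients are classical. Interchanging two colors along a path goes back to Kempe and to \citet{Konig}. Improving an improper coloring two colors at a time is the method of \citet{deWerra}, and measuring progress by the number of distinct colors at the vertices is due to \citet{Fournier}. What we observe is that a walk directed from a repeated position towards a missing one never asks a three-team Fight for a fourth speaker. The fourth position therefore needs no separate treatment. The complete argument is about as long as a textbook proof of K\H onig's theorem alone.

\paragraph{Coloring triples}
\citet{Keszegh} characterized the families of $n\ge6$ triples that can be split into two classes, each with empty intersection. This answered a question of Cechl\'arov\'a and confirmed a conjecture that Salia had made for $n\ge8$. His proof deletes triples until either six remain or three elements are each missed exactly twice. These situations are handled by two lemmas with four cases each, using subcases, tables of configurations, and counts of colorings. Our proof of Theorem~\ref{t_two} has two cases and needs no enumeration. It covers $n\ge8$, which is the whole range where two four-team rooms can be filled; we do not reprove his result for $n=6,7$. The easy Observations~\ref{o_reduce} and~\ref{o_four} appear in his paper and, in essence, in that of \citet{CCJKM}.

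\subsection{Outline}

Section~\ref{sec:background} recalls the relevant rules, and Section~\ref{s_notation} makes them formal. Section~\ref{s_swaps} opens with the swapping lemma. We treat simple schedules in Section~\ref{s_simple} and order fair schedules in Section~\ref{s_order}. The latter depends only on the lemma.

\section{Background}\label{sec:background}

The three problems selected by a team form its \emph{portfolio}. In each round, every team is sent to a room, and each room hosts one Fight of three or four teams. The teams in a Fight take turns presenting one problem each, while the others oppose, review, or observe. No problem may be presented twice in one Fight, and over the three rounds each team must present its whole portfolio.

The speaking positions in a Fight are traditionally called A, B, C, and D. We number them $1,2,3,4$. Two facts drive our proof of the fairness theorem: a team speaks only three times, and positions $1,2,3$ exist in every Fight.

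\section{Notation and fairness concepts}\label{s_notation}

We use the model of \citet{CCJKM} and write $[k]=\{1,\dots,k\}$. Let $T$ be a set of $n$ \textbf{teams} and $P$ a set of \textbf{problems}. Team $t$ has a \textbf{portfolio} $P(t)\subseteq P$ of size 3, and it \textbf{avoids} the problems outside $P(t)$. The list of all portfolios is the \textbf{profile} $\Pi$. Each \textbf{room} $r\in R$ has $\size(r)\in\{3,4\}$, and these sizes add up to $n$. The set of rooms of size 4 is $R_4$.

\begin{df}\label{d_feasible}
A schedule gives each team $t$, in each round $j\in[3]$, a problem $\pi_j(t)$, a room $\phi_j(t)$, and a position $\omega_j(t)$. The teams with $\phi_j(t)=r$ form the \textbf{Fight} $(j,r)$. The schedule is \textbf{feasible} if
\begin{enumerate}[(i)]\itemsep0pt
\item the three problems given to each team $t$ make up $P(t)$;
\item the teams of each Fight are given different problems;
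\item each Fight $(j,r)$ has $\size(r)$ teams;
\item the positions of these teams are $1,\dots,\size(r)$ in some order.
\end{enumerate}
\end{df}

\begin{df}
A feasible schedule is \textbf{simple} if $\phi_1=\phi_2=\phi_3$. It is \textbf{order fair} if $\omega_1(t)$, $\omega_2(t)$, and $\omega_3(t)$ are distinct for every team $t$.
\end{df}

\section{Feasible solutions via swaps}\label{s_swaps}

By an \emph{array} we mean a list of rows of symbols, where the rows may differ in length. Column $a$ consists of the $a$-th entries of all rows that are long enough.

\begin{lem}\label{l_swap}
Suppose that in an array with $N$ entries, each row has length at least 3 and each symbol occurs at most 3 times. Then the entries can be permuted within their rows, in $O(N^2)$ time, so that no column contains a symbol twice.
\end{lem}

\begin{proof}
Let the \emph{score} be the number of pairs consisting of a symbol and a column in which it occurs. We show how to raise the score whenever some symbol $t$ is repeated in some column $a$.

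As $t$ occupies at most two columns, it is missing from some column $b\le3$. Every row has an entry in column $b$. For each row that also has one in column $a$, draw an arc from its symbol in column $a$ to its symbol in column $b$. Walk from $t$ along the arcs, using none twice, until the walk gets stuck at a symbol $u$. Some arc leaves $t$ and none enters it, so $u\ne t$. The walk has used all arcs leaving $u$, and it has entered $u$ more often than it has left. Hence $u$ occurs more often in column $b$ than in column $a$.

Swap the entries in columns $a$ and $b$ in every row used by the walk. Each departure from a symbol moves a copy of it from $a$ to $b$, and each arrival moves a copy from $b$ to $a$. The net effect on the columns is that one copy of $t$ moves from $a$ to $b$ and one copy of $u$ from $b$ to $a$. So $t$ keeps column $a$ and gains column $b$. If $u$ was missing from $a$, it gains $a$ and loses at most $b$. Otherwise it occurred at least twice in $b$, and it keeps both columns. Thus the score grows.

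This step takes $O(N)$ time. The score never exceeds $N$, so after at most $N$ steps no repetition is left.
\end{proof}

\subsection{Simple solutions}\label{s_simple}

For a nonempty set $S$ of teams, let $I(S)=\bigcap_{t\in S}P(t)$ be the set of their common problems. As in \citet{CCJKM}, a set $S$ of four teams is \textbf{fine} if $I(S)=\emptyset$.

\begin{obs}\label{o_reduce}
There is a simple schedule if and only if there are $|R_4|$ pairwise disjoint fine sets.
\end{obs}

\begin{proof}
Four teams that always share a room form a fine set, since a common problem would be presented four times in three Fights. Conversely, put the fine sets into the rooms of size 4 and fill the other rooms arbitrarily. For each room, write the portfolios of its teams as the rows of an array. No problem occurs four times, so Lemma~\ref{l_swap} applies. Let column $j$ of the resulting array give the problems for round $j$, and choose any speaking orders.
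\end{proof}

\begin{obs}\label{o_four}
If $|S|\ge4$ and $I(S)=\emptyset$, then $S$ contains a fine set.
\end{obs}

\begin{proof}
Take any team of $S$ and, for each of its three problems, a team of $S$ avoiding it. If this gives fewer than four teams, add arbitrary teams of $S$.
\end{proof}

In the rest of this subsection we assume the official rule that $|R_4|$ is the remainder of $n$ modulo 3. The first two cases are immediate.

\begin{thm}\label{t_zero}
If $n\equiv0\pmod3$ and $|R_4|=0$, then every profile admits a simple schedule.
\end{thm}

\begin{proof}
Observation~\ref{o_reduce} asks for no fine set.
\end{proof}

\begin{thm}\label{t_one}
Let $n\equiv1\pmod3$ and $|R_4|=1$. There is a simple schedule if and only if no problem lies in all portfolios.
\end{thm}

\begin{proof}
We need one fine set. By Observation~\ref{o_four}, it exists if $I(T)=\emptyset$. Conversely, a fine set $S$ gives $I(T)\subseteq I(S)=\emptyset$.
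\end{proof}

For two rooms of size 4 there is one further obstacle. The profile is \textbf{special} if $n-3$ teams have the same portfolio $\{p_1,p_2,p_3\}$, and the portfolios of the three \emph{exceptional} teams meet this set in $\{p_1\}$, $\{p_2\}$, and $\{p_3\}$, respectively.

\begin{thm}\label{t_two}
Let $n\equiv2\pmod3$, $n\ge8$, and $|R_4|=2$. There is a simple schedule if and only if every problem is avoided by at least two teams and $\Pi$ is not special.
\end{thm}

\begin{proof}
By Observation~\ref{o_reduce}, the question is whether two disjoint fine sets exist. If they do, then every problem is avoided by a team in each of them. Moreover, $\Pi$ is not special, because in a special profile a fine set must contain at least two of the three exceptional teams. Now assume that both conditions hold.

\medskip\noindent
\emph{Case 1: two teams $t,t'$ have the same portfolio $\{p_1,p_2,p_3\}$.}
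For each $i\in[3]$, choose a pair $e_i$ of teams avoiding $p_i$, and view these pairs as edges on the vertex set $e_1\cup e_2\cup e_3$. Suppose that they form a triangle. If each $p_i$ were avoided only by the teams of $e_i$, then $\Pi$ would be special. So some $e_i$ can be chosen differently, and this destroys the triangle, since two sides of a triangle determine the third.

Three edges that do not form a triangle form a bipartite multigraph. Each of its two color classes has at most three teams and meets every $e_i$, and neither contains $t$ or $t'$. Adding $t$ to one class and $t'$ to the other gives two disjoint sets of at most four teams, each without a common problem. As $n\ge8$, they extend to disjoint fine sets.

\medskip\noindent
\emph{Case 2: all portfolios are different.}
A fine set exists by Observation~\ref{o_four}. Choose a fine set $Y$ for which the complement $X=T\setminus Y$ has the fewest common problems. Since $|X|\ge4$, Observation~\ref{o_four} finishes the proof if $I(X)=\emptyset$. So suppose that $p\in I(X)$. The teams avoiding $p$ lie in $Y$, and we may write $Y=\{y_1,y_2,y_3,y_4\}$, where $y_1$ and $y_2$ avoid $p$. Put $Q=P(y_3)\cap P(y_4)$. As portfolios are different, $|Q|\le2$.

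Call a team of $X$ \emph{critical} if it is the only team of $X$ avoiding some problem. Three critical teams would give three distinct such problems, and a fourth team of $X$ would have all of them, as well as $p$, in its portfolio. Hence at most two teams of $X$ are critical and at least two are not. Their portfolios differ, so there is a non-critical $x\in X$ with
\begin{equation}\label{e_x}
P(x)\ne Q\cup\{p\}.
\end{equation}

For $i=1,2$, let $Y_i$ arise from $Y$ by replacing $y_i$ with $x$. We claim that $Y_1$ or $Y_2$ is fine. Otherwise, pick $q_1\in I(Y_1)$ and $q_2\in I(Y_2)$. Both lie in $Q\cap P(x)$. Since $q_1\in P(y_2)$ and $q_2\in P(y_1)$, neither equals $p$. They are also distinct, as otherwise they would lie in $I(Y)$. Thus $Q=\{q_1,q_2\}$ and $P(x)=\{p,q_1,q_2\}$, contrary to~\eqref{e_x}.

So some $Y_i$ is fine. As $x$ is not critical, $I(X\setminus\{x\})=I(X)$, and therefore
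\[
I(T\setminus Y_i)=I(X)\cap P(y_i)\subseteq I(X)\setminus\{p\}.
\]
This contradicts the choice of $Y$.
\end{proof}

\subsection{Order fair solutions}\label{s_order}

We turn to the fairness theorem. Here the number of rooms of each size is arbitrary.

\begin{thm}\label{t_order}
Given any feasible schedule, an order fair schedule with the same assignment of problems and rooms can be computed in polynomial time.
\end{thm}

\begin{proof}
Write one row for each Fight, listing its teams in speaking order. Each row has length 3 or 4, and each team occurs 3 times. Permute the entries within the rows by Lemma~\ref{l_swap}, and use the new rows as the speaking orders. The schedule stays feasible, and no team has the same position twice. There are $3n$ entries, so this takes $O(n^2)$ time.
\end{proof}

Table~\ref{t_example} shows one step on the schedule for Bratislava 2018 in \citet[Table~4]{CCJKM}. Team Dogs has positions $(4,4,3)$, so we may take $a=4$ and $b=2$. Only the three Fights in room 4 produce arcs, and one possible walk is Dogs $\to$ Turtles2 $\to$ Whales3. After the swaps, Dogs has positions $(2,4,3)$. The positions of Turtles2 change from $(2,3,4)$ to $(4,3,2)$, and those of Whales3 from $(2,1,2)$ to $(2,1,4)$.

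\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|c|llll|llll|}
\hline
&\multicolumn{4}{c|}{Positions before}&\multicolumn{4}{c|}{Positions after}\\
Round&1&2&3&4&1&2&3&4\\
\hline
1&Bears1&\emph{Turtles2}&Eagles&\emph{Dogs}&Bears1&\emph{Dogs}&Eagles&\emph{Turtles2}\\
2&Whales3&Bears2&Eagles&Dogs&Whales3&Bears2&Eagles&Dogs\\
3&Sharks3&\emph{Whales3}&Bears1&\emph{Turtles2}&Sharks3&\emph{Turtles2}&Bears1&\emph{Whales3}\\
\hline
\end{tabular}
\caption{One step of Lemma~\ref{l_swap}, seen in room 4. The swapped entries are in italics.}\label{t_example}
\end{table}

\paragraph{Running time}
Theorem~\ref{t_order} is proved, but the original proof also gives the bound $O(n^{1.5})$. Nothing is lost in this respect, as taking many walks at once yields $O(n\log n)$.

Suppose that $k\ge1$ teams have a repeated position. Give each of them a pair $(a,b)$ as in Lemma~\ref{l_swap}. There are nine possible pairs, so at least $k/9$ teams share one. Draw the arcs for this pair, and walk from each of these teams in turn until stuck, never reusing an arc of the current or an earlier walk. Then swap in all rows used. This pass takes $O(n)$ time.

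No arc enters a starting team, so each starting team gains a column as before. Any other team has a net change only if some walk ends at it. Suppose that $h\ge1$ walks end at $u$, which occurred $\alpha$ times in column $a$ and $\beta$ times in column $b$. The walks have left $u$ exactly $\alpha$ times and entered it $\alpha+h$ times, so $\beta\ge\alpha+h$. Afterwards $u$ occurs $\alpha+h\ge1$ times in $a$ and $\beta-h\ge\alpha$ times in $b$, so it occupies at least as many columns as before. The score thus grows by at least $k/9$, while it was at most $2k$ short of $3n$. Each pass therefore multiplies the shortfall by at most $17/18$, and $O(\log n)$ passes suffice.

This is not the best possible bound: bipartite graphs of bounded degree can be edge colored in linear time by other means \citep{Schrijver}.

\section{Conclusion}

A single swapping step puts both the speakers of a Fight and the problems of a portfolio in a suitable order, without any appeal to matching theory. It leaves rooms and problems untouched when applied to the speakers, so it preserves every requirement that depends only on these, such as keeping teams from one school apart. The existence of two disjoint fine sets among $n\ge8$ teams comes down to a graph with three edges if some portfolio is repeated, and to an exchange of two teams otherwise.

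We have not addressed the questions left open by \citet{CCJKM}, among them the existence of feasible schedules with more than two rooms of size 4. For simple schedules, Observation~\ref{o_reduce} still applies there, and it would be interesting to know whether a similar exchange argument finds three or more disjoint fine sets.

\end{document}
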